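\documentclass[journal,draftcls,onecolumn,12pt,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\textit{Proof\,:}}{\hfill$\square$\par\medskip}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Multinomial bounds for the size of unavoidable trapping sets and absorbing sets of quasi-cyclic LDPC codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which trapping sets can be removed from a quasi-cyclic LDPC code by choosing its exponent matrix, with no limit on the lifting degree. The codes are fully connected, with column weight $\gamma$ and row weight greater than $\gamma$. Let $\tau$ be the largest possible size, over all such codes, of the smallest set of variable nodes each of which meets at most $\beta$ degree-one check nodes. We prove that
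$\tau=(\gamma+1)!/((\beta+1)!)^{(\gamma+1)/(\beta+1)}$ if $\beta+1$ divides $\gamma+1$, and that $\tau=\binom{2\gamma-2\beta}{\gamma-\beta}$ if $(\gamma-1)/2\le\beta<\gamma$. In the other cases we determine $\tau$ within a factor $2^\beta$. The girth bound 12 and the MacKay--Davey distance bound $(\gamma+1)!$ are two members of this family. For odd $\gamma$, every such code has an elementary absorbing set of size at most $\binom{\gamma+1}{(\gamma+1)/2}$, and explicit codes have no smaller absorbing set. We also give a lower bound for irregular codes obtained from these explicit codes by masking. For $(a,b)$ trapping sets restricted only by $\frac ba<1$, we show that the smallest size in the explicit codes is superexponential in $\gamma$ and at most $(\gamma+1)!/2^{\lfloor\gamma/2\rfloor}$. Its exact order remains open.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} error floor of a low-density parity-check (LDPC) code is largely caused by small trapping sets. An $(a,b)$ trapping set consists of $a$ variable nodes whose induced subgraph has $b$ check nodes of odd degree. Designers pay most attention to elementary trapping sets (ETSs) with few unsatisfied check nodes, and to absorbing sets \cite{Dolecek}. They would like to know how large the smallest of these structures can be made.

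Amirzade and Sadeghi \cite{AS} approached this question through the girth $g$ and the column weight $\gamma$. By applying Tur\'an-type theorems to the normal graph of an ETS with $\frac ba<1$, they obtained $a\ge2\gamma-1$ for $g=8$, $a>(\gamma-1)^2$ for $g=10$ and $a>2(\gamma-2)^2$ for $g=12$. Non-elementary sets were treated in \cite{HB}, and the problem was related to cages in \cite{DB}. Further subgraphs are forbidden in \cite{Xiong,Zhao}. For a fixed girth, all of these lower bounds are polynomial in $\gamma$.

Most LDPC codes in use are quasi-cyclic (QC), and their structure imposes limits of its own. A fully connected QC-LDPC code has girth at most 12 \cite{Fossorier} and minimum distance at most $(\gamma+1)!$ \cite{MD}. Extensions to other base matrices are given in \cite{Kim,SV}. Particular lists of small ETSs have been removed from QC-LDPC codes of small column weight \cite{ASQC,KB}. To our knowledge, it was not known for general $\gamma$ how far such removal can go.

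In this paper we determine this limit for sets in which every variable node meets at most $\beta$ check nodes of degree one. We call such sets $\beta$-limited. Among fully connected QC-LDPC codes of column weight $\gamma$ and any given row weight $n>\gamma$, the largest possible size of the smallest $\beta$-limited set is exactly
\[
\frac{(\gamma+1)!}{\big((\beta+1)!\big)^{(\gamma+1)/(\beta+1)}}\quad\text{if }(\beta+1)\mid(\gamma+1),
\qquad
\binom{2\gamma-2\beta}{\gamma-\beta}\quad\text{if }\frac{\gamma-1}{2}\le\beta<\gamma .
\]
For the other values of $\beta$ our bounds differ by a factor of at most $2^\beta$. The upper bounds come from ETSs, and the lower bounds hold for non-elementary sets too. One explicit exponent matrix is optimal for all $\beta$ at once. Its lifting degree is very large, so the results describe the limits of QC design and do not supply short codes.

Two cases deserve mention. For odd $\gamma$, the best possible size of the smallest absorbing set is $\binom{\gamma+1}{(\gamma+1)/2}$. Also for odd $\gamma$, the optimum for $\beta=1$ is $(\gamma+1)!/2^{(\gamma+1)/2}$. The first number is exponential in $\gamma$ and the second is of factorial type, although the girth is only 12.

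We do not settle the problem for the averaged condition $\frac ba<1$ of \cite{AS}. For that class we prove, in the same explicit codes, a lower bound $\big((\frac1e-o(1))\frac{\ln\gamma}{\ln\ln\gamma}\big)^\gamma$ and an upper bound $(\gamma+1)!/2^{\lfloor\gamma/2\rfloor}$.

The closest earlier lower bound that we know is due to Draisma, Kahle and Wiersig \cite{DKW}. They showed that a nonzero polynomial vanishing on all matrices of rank at most $\gamma$ has at least $(\gamma+1)!$ terms. This is the algebraic counterpart of the case $\beta=0$, and our contribution concerns $\beta\ge1$. Our construction extends that of \cite{MD} from permutations to permutations of a multiset. The resulting normal graphs are known from the theory of Gray codes \cite{GMM}. Our lower bound uses a random ordering as in the standard proof of Bollob\'as's set-pair inequality, inside an induction on the Caro--Wei sum $\sum 1/(d+1)$. Both of these ingredients are described in \cite{AlonSpencer}.

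Section II introduces a universal Tanner graph which covers every code under consideration. Section III constructs the unavoidable sets. Section IV proves the lower bounds for variable-regular and irregular codes. Section V treats the condition $\frac ba<1$, and Section VI concludes.

\section{Preliminaries}
Throughout, $n>\gamma\ge2$ and $[n]=\{1,\dots,n\}$. We write $e_i$ for a unit vector, and $E_{ij}$ for the $\gamma\times n$ matrix with a one in position $(i,j)$ and zeros elsewhere.

\begin{Definition}
Let $P=(p_{ij})$ be a $\gamma\times n$ matrix over $\Z_N$. The \emph{$(\gamma,n)$ QC-LDPC code} with exponent matrix $P$ and lifting degree $N$ has variable nodes $(j,t)\in[n]\times\Z_N$ and check nodes $(i,t)\in[\gamma]\times\Z_N$. The variable node $(j,t)$ is adjacent to $(i,t+p_{ij})$ for every $i\in[\gamma]$. We call $j$ the \emph{column} of the variable node and $i$ the \emph{row} of the check node.
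\end{Definition}

These codes are fully connected, that is, their parity-check matrices have no zero blocks. Zero blocks are allowed only in Section IV-B. The subgraph induced by a set of variable nodes consists of these nodes, all their edges and all their neighbors.

\begin{Definition}
Let $S$ be a finite nonempty set of variable nodes, and measure degrees in its induced subgraph. The set is \emph{elementary} if no check node has degree above two. It is \emph{absorbing} if each of its nodes has more neighbors of even degree than of odd degree. For an integer $0\le\beta<\gamma$, it is \emph{$\beta$-limited} if each of its nodes has at most $\beta$ neighbors of degree one.
\end{Definition}

A trapping set with at most $\beta$ unsatisfied check nodes at each variable node is $\beta$-limited. In particular, every absorbing set is $\lfloor\frac{\gamma-1}2\rfloor$-limited. The $0$-limited sets are the stopping sets. A $\beta$-limited $(a,b)$ ETS satisfies $\frac ba\le\beta$.

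\begin{Definition}
The \emph{universal Tanner graph} $\U$ has variable nodes $(j,X)\in[n]\times\Z^{\gamma\times n}$ and check nodes $(i,X)\in[\gamma]\times\Z^{\gamma\times n}$. The variable node $(j,X)$ is adjacent to $(i,X+E_{ij})$ for every $i\in[\gamma]$.
\end{Definition}

Both in $\U$ and in a code, a variable node has one neighbor in each row and a check node has one neighbor in each column. Two distinct variable nodes are \emph{partners in row $i$} if they share a check node of that row. In $\U$, the nodes $(j,X)$ and $(j',X')$ are partners in row $i$ exactly when
\begin{equation}\label{eq:partner}
j'\ne j\quad\text{and}\quad X'=X+E_{ij}-E_{ij'} .
\end{equation}
Their matrices then differ in row $i$ and in no other row.

Replacing $X$ by $\sum p_{ij}X_{ij}\bmod N$ defines a map $\pi$ from $\U$ to the Tanner graph of any $(\gamma,n)$ QC-LDPC code. It preserves adjacency, rows and columns.

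\begin{Definition}
Put $K=(\gamma+1)!$. A $(\gamma,n)$ QC-LDPC code is \emph{generic} if $\sum p_{ij}Z_{ij}\not\equiv0\pmod N$ for every nonzero integer matrix $Z$ which has all row and column sums zero and satisfies $\sum|Z_{ij}|\le2K$.
\end{Definition}

\begin{lemma}\label{lem:generic}
Let $B=2K+1$. The choice $p_{ij}=B^{(i-1)n+j-1}$ gives a generic code for every $N\ge B^{\gamma n}$. If $N>2K$ is prime, then a uniformly random $P$ gives a generic code with probability at least $1-(2\gamma n+1)^{2K}/N$.
\end{lemma}
\begin{proof}
The entries of $Z$ are at most $B-1$ in absolute value. For the explicit choice, the integer $\sum p_{ij}Z_{ij}$ is therefore less than $B^{\gamma n}$ in absolute value. It is nonzero because its highest nonzero term outweighs all lower terms. For the random choice there are at most $(2\gamma n+1)^{2K}$ matrices $Z$, and each gives the sum zero with probability $1/N$.
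\end{proof}

\begin{lemma}\label{lem:transfer}
The following statements hold.

\noindent$(i)$ In every $(\gamma,n)$ QC-LDPC code, the image under $\pi$ of a $\beta$-limited set of $\U$ is $\beta$-limited.

\noindent$(ii)$ In a generic code, $\pi$ maps each connected induced subgraph of $\U$ with at most $K$ variable nodes isomorphically onto an induced subgraph.

\noindent$(iii)$ In a generic code, each induced subgraph with at most $K$ variable nodes is the isomorphic image under $\pi$ of an induced subgraph of $\U$.
\end{lemma}
\begin{proof}
$(i)$ Partners lie in different columns. Their images are therefore distinct, and are partners in the same row.

For the other parts, consider a walk in $\U$ of length at most $2K$ whose two ends have the same image. The difference $Z$ of the matrices at its ends is an alternating sum of at most $2K$ matrices $E_{ij}$. The ends are variable nodes of the same column or check nodes of the same row, so all row and column sums of $Z$ vanish. Also $\sum p_{ij}Z_{ij}\equiv0$. Genericity gives $Z=0$, so the walk is closed.

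$(ii)$ Any two nodes of the subgraph are joined by a path of length at most $2K$. Hence $\pi$ is injective on the subgraph. Each variable node keeps all of its $\gamma$ edges, so the image is induced.

$(iii)$ Lift a spanning forest to $\U$, one edge at a time. Each remaining edge closes a cycle of length at most $2K$. The lift of this cycle is closed, so the edge lifts as well.
\end{proof}

Let $\tau(\gamma,n,\beta)$ be the smallest size of a $\beta$-limited set in $\U$. The next section shows that $\tau(\gamma,n,\beta)\le K$. By Lemma \ref{lem:transfer}, every $(\gamma,n)$ QC-LDPC code then has a $\beta$-limited set of size at most $\tau(\gamma,n,\beta)$, and a generic code has no smaller one. Thus $\tau(\gamma,n,\beta)$ is the optimum over all exponent matrices and lifting degrees, and every generic code attains it.

\section{Upper bounds for the size of trapping sets which are independent of the exponent matrix}

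\begin{Theorem}\label{thm:construction}
Let $\mu_1,\dots,\mu_r$ be positive integers with sum $L\le\gamma+1$. Then $\U$ contains a connected ETS of size
\[
\frac{L!}{\mu_1!\cdots\mu_r!}
\]
which uses only the columns $1,\dots,r$. A fraction $\mu_j/L$ of its nodes lie in column $j$, and each of these meets exactly $L-\mu_j$ check nodes of degree two. Every generic code contains an isomorphic ETS.
\end{Theorem}
\begin{proof}
Consider the words $c=(c_0,\dots,c_{L-1})$ in which the letter $j$ occurs $\mu_j$ times. To each of them assign the variable node
\[
x(c)=\Big(c_0,\ \sum_{i=1}^{L-1}E_{i,c_i}\Big).
\]
These nodes are distinct. For $1\le i<L$, the check node of $x(c)$ in row $i$ records the unordered pair of letters $c_0,c_i$ and the letter in every other position. Its neighbors in our set thus correspond to $c$ and to the word obtained by exchanging $c_0$ and $c_i$. Its degree is two if $c_i\ne c_0$, and one otherwise. For $i\ge L$ the check node determines the whole word, so its degree is one.

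The exchanges of position $0$ with the other positions generate all permutations, so the set is connected. Its size is at most $K$, and Lemma \ref{lem:transfer} $(ii)$ gives the last statement.
\end{proof}

We call $(\mu_1,\dots,\mu_r)$ the \emph{type} of this ETS. The type $(1,\dots,1)$ with $L=\gamma+1$ is the codeword of \cite{MD}, and the type $(2,2)$ is the 12-cycle of \cite{Fossorier}. For $\gamma=5$, the type $(3,3)$ is a $(20,40)$ absorbing set and the type $(2,2,2)$ is a $(90,90)$ ETS.

In a code which is not generic, the image of such a set may be smaller and may fail to be elementary. If $r=2$, however, the image is always elementary, because a check node has only one neighbor in each column.

\section{Lower bounds for the size of trapping sets of variable-regular and irregular QC-LDPC codes}
Part A proves that the sets of Section III are optimal in the cases stated in the introduction. Part B adapts the argument to parity-check matrices with zero blocks.

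\subsection{Variable-regular QC-LDPC codes}
For an integer $m\ge1$ define $\Phi=\Phi_m$ on the nonnegative integers by
\begin{equation}\label{eq:phi}
\Phi(\delta)=\binom{2\delta}{\delta}\quad(\delta\le m),\qquad
\Phi(\delta)=\binom{\delta+m}{m}\Phi(\delta-m)\quad(\delta\ge m).
\end{equation}

\begin{lemma}\label{lem:phi}
If $0\le\mu\le\min(m,\delta)$, then $\Phi(\delta)\le\binom{\delta+\mu}{\mu}\Phi(\delta-\mu)$. In particular, $\Phi(\delta)\le(\delta+1)!$.
\end{lemma}
\begin{proof}
We use induction on $\delta$. Put $F(\mu)=\binom{\delta+\mu}{\mu}\Phi(\delta-\mu)$, and put $G(t)=\binom{2\delta-t}{\delta}\binom{2t}{t}$ for $0\le t\le\delta$. Then $F(\mu)=G(\delta-\mu)$ whenever $\delta-\mu\le m$. Moreover,
\[
\frac{G(t+1)}{G(t)}=\frac{(\delta-t)(4t+2)}{(2\delta-t)(t+1)}=1+\frac{t(2\delta-3t-1)}{(2\delta-t)(t+1)} .
\]
So $G$ is first nondecreasing and then nonincreasing, and its minimum on an interval is attained at an endpoint.

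If $\delta\le m$, this gives $F(\mu)\ge\min(G(0),G(\delta))=\Phi(\delta)$.

Next let $\delta>m$ and $\mu\le\delta-m$. By \eqref{eq:phi} and the induction hypothesis for $\delta-m$,
\[
\frac{\Phi(\delta)}{F(\mu)}\le
\frac{\binom{\delta+m}{m}\binom{\delta-m+\mu}{\mu}}{\binom{\delta+\mu}{\mu}\binom{\delta-\mu+m}{m}}
=\prod_{i=1}^{m-\mu}\frac{(\delta+i+\mu)(\delta+1-i-\mu)}{(\delta+i)(\delta+1-i)}\le1 .
\]
Indeed, in each fraction the two factors above have the same sum as the two below and are at least as far apart.

Finally let $\delta>m$ and $\delta-m<\mu\le m$. Then $\delta-\mu$ lies between $\delta-m$ and $m$, so
\[
F(\mu)\ge\min\big(G(\delta-m),G(m)\big)=\min\big(F(m),F(\delta-m)\big).
\]
Here $F(m)=\Phi(\delta)$, and $F(\delta-m)\ge\Phi(\delta)$ by the preceding case. The last assertion of the lemma follows by repeated use of $\mu=1$.
\end{proof}

Let $A$ be a finite nonempty set of variable nodes of $\U$. For $x\in A$, let $d_A(x)$ be the number of rows in which $x$ has a partner in $A$. If $A$ is elementary, this is the degree of $x$ in the normal graph. Our induction bounds the sum
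\[
W(A)=\sum_{x\in A}\frac1{d_A(x)+1}.
\]
For a set $I$ of rows, the \emph{$I$-components} of $A$ are its connected components when only partners in the rows of $I$ are joined.

\begin{lemma}\label{lem:comp}
Let $A_1,\dots,A_r$ be the $I$-components of $A$. No two nodes of the same component are partners in a row outside $I$, and $W(A)\ge\min_k W(A_k)$. In particular, $W(A)\ge1$.
\end{lemma}
\begin{proof}
By \eqref{eq:partner}, the matrices in one component agree in all rows outside $I$. This gives the first claim. Suppose that $x\in A_k$ has partners in $v$ rows outside $I$, and choose one partner for each of these rows. The matrices of $x$ and of these partners differ pairwise outside $I$, so $v+1\le r$. Therefore
\[
d_A(x)+1\le d_{A_k}(x)+r\le r\,(d_{A_k}(x)+1),
\]
and $W(A)\ge\frac1r\sum_kW(A_k)$. For $I=\emptyset$ the components are single nodes, for which $W=1$.
\end{proof}

\begin{Theorem}\label{thm:core}
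Let $m\ge1$ and $\delta\ge0$ be integers, and let $I$ be a set of at most $\delta+m-1$ rows. Let $A$ be a finite nonempty set of variable nodes of $\U$, each of which has partners in $A$ in at least $\delta$ rows of $I$. Then
\[
W(A)\ge\frac{\Phi_m(\delta)}{\delta+1},\qquad\text{and consequently}\qquad|A|\ge\Phi_m(\delta).
\]
\end{Theorem}
\begin{proof}
The second inequality follows from the first, since $d_A(x)\ge\delta$ on $A$. We prove the first by induction on $\delta$, with $m$ fixed. For $\delta\le1$ it says that $W(A)\ge1$. So let $\delta\ge2$. By Lemma \ref{lem:comp} we may replace $A$ by one of its $I$-components. Then partners within $A$ occur only in rows of $I$.

Fix a column $j$ which occurs in $A$. Call the nodes of $A$ in column $j$ \emph{lower} and its other nodes \emph{upper}. Let $z(x)\in\Z^\gamma$ be the $j$-th column of the matrix of $x$. By \eqref{eq:partner}, two lower nodes are never partners, and two upper partners have the same vector $z$. If a lower node $x$ and an upper node $y$ are partners in row $i$, then $z(y)=z(x)+e_i$.

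For $z,u\in\Z^\gamma$ put
\begin{align*}
U(z)&=\{i:\text{some lower node $x$ with $z(x)=z$ has a partner in $A$ in row $i$}\},\\
D(u)&=\{i: i\in U(u-e_i)\},\\
C_u&=\{y\in A: y\text{ is upper and }z(y)=u\}.
\end{align*}
Whenever a lower node $x$ has partners in $A$ in row $i$, choose one of them and call it $\varphi_i(x)$. Each map $\varphi_i$ is injective, because a check node has only one neighbor in column $j$. For an upper node $y$, let $t(y)$ be the number of rows $i$ for which $y$ is in the image of $\varphi_i$. If $y\in C_u$, all these rows belong to $D(u)$.

Suppose that $y\in C_u$ has a partner in $A$ in row $i$, but none in $C_u$. The check node in question then has just two neighbors in $A$, namely $y$ and a lower node $x$. So $y=\varphi_i(x)$. This proves
\begin{equation}\label{eq:inner}
d_{C_u}(y)\ge d_A(y)-t(y)\ge0 .
\end{equation}

\emph{Step 1: a covering inequality.}
Call a pair $(z,i)$ \emph{good} if $U(z)\cap D(z+e_i)=\{i\}$. For a good pair we write
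\[
h=|U(z)|,\qquad\mu=|D(z+e_i)|,\qquad C=C_{z+e_i},\qquad
q(z,i)=\frac{(h-1)!\,(\mu-1)!}{(h+\mu-1)!}.
\]
The set $C$ is nonempty, $\mu\ge1$ and $h\ge\delta$. We claim that
\begin{equation}\label{eq:cover}
\sum_{(z,i)\text{ good}}q(z,i)\ge1 .
\end{equation}

Take independent uniform numbers $w_1,\dots,w_\gamma\in[0,1]$. They are distinct with probability one. Among the vectors of lower nodes choose $z$ maximizing $w\cdot z$, and then choose $i\in U(z)$ maximizing $w_i$. If $i'\in D(z+e_i)$, then $z+e_i-e_{i'}$ is the vector of a lower node, so $w_{i'}\ge w_i$. Thus $w_i$ is the largest weight on $U(z)$ and the smallest weight on $D(z+e_i)$. This forces $(z,i)$ to be good.

For a fixed good pair, the event just described requires $h-1$ specified weights to lie below $w_i$ and $\mu-1$ other specified weights to lie above it. Its probability is $q(z,i)$. The union bound proves \eqref{eq:cover}.

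\emph{Step 2: the induction hypothesis.}
For a good pair we have $h+\mu-1\le|I|\le\delta+m-1$, and hence $\mu\le m$. Put $\nu=\min(\mu,m,\delta)$. We claim that
\begin{equation}\label{eq:ind}
W(C)\ge\frac{\Phi(\delta-\nu)}{\delta-\nu+1},\qquad d_C(y)\ge\delta-\nu\quad\text{for all }y\in C.
\end{equation}
If $\nu=\delta$, this follows from Lemma \ref{lem:comp}. Otherwise $\nu=\mu$. Let $I'=I\setminus D(z+e_i)$. A node of $C$ has no lower partner in a row of $I'$, so it has partners in $C$ in at least $\delta-\mu$ rows of $I'$. Since $|I'|\le(\delta-\mu)+m-1$, the induction hypothesis gives \eqref{eq:ind}.

\emph{Step 3: distributing the mass.}
Each good pair $(z,i)$ distributes the mass $q(z,i)$ over $A$ as follows. It first gives each $y\in C$ the amount
\[
\frac{q(z,i)}{W(C)\,(d_C(y)+1)} .
\]
If $y=\varphi_i(x)$ for some $x$, then $y$ passes the fraction $\mu/(h+\mu)$ of this amount to $x$. Let $M(v)$ be the total mass finally held by $v\in A$. By \eqref{eq:cover} we have $\sum_vM(v)\ge1$. The theorem therefore follows once we show that
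\begin{equation}\label{eq:goal}
M(v)\le\frac{\delta+1}{\Phi(\delta)\,(d_A(v)+1)}\qquad\text{for all }v\in A .
\end{equation}

\emph{Step 4: lower nodes.}
Let $x$ be lower, and put $z=z(x)$ and $h=|U(z)|\ge d_A(x)$. The node $x$ receives mass only from good pairs $(z,i)$, and at most once from each. We have $q(z,i)\frac{\mu}{h+\mu}=1/\big(h\binom{h+\mu}{\mu}\big)$. By \eqref{eq:ind}, the contribution of one pair is at most
\[
\frac1{h\binom{h+\nu}{\nu}\Phi(\delta-\nu)}
\le\frac{\delta+1}{h(h+1)\binom{\delta+\nu}{\nu}\Phi(\delta-\nu)}
\le\frac{\delta+1}{h(h+1)\Phi(\delta)} .
\]
The first inequality holds because $\binom{h+\nu}{\nu}/(h+1)$ is nondecreasing in $h$ for $\nu\ge1$. The second is Lemma \ref{lem:phi}. There are at most $h$ contributions, so \eqref{eq:goal} holds for $x$.

\emph{Step 5: upper nodes.}
Let $y\in C=C_u$, and put $\mu=|D(u)|$, $t=t(y)$ and $d=d_A(y)$. The node $y$ receives mass only from good pairs $(u-e_i,i)$ with $i\in D(u)$. We may assume that there is at least one such pair. For each of them $h\ge\delta$, and so
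\[
q(u-e_i,i)\,\frac{h}{h+\mu}=\frac1{\mu\binom{h+\mu}{\mu}}\le\frac1{\mu\binom{\delta+\mu}{\mu}},
\qquad
q(u-e_i,i)=\frac1{\mu\binom{h+\mu-1}{\mu}}\le\frac{\delta+\mu}{\delta\mu\binom{\delta+\mu}{\mu}} .
\]
We use the first estimate for the $t$ rows in which $y$ is in the image of $\varphi_i$, and the second for the other $\mu-t$ rows of $D(u)$. With \eqref{eq:inner} this gives
\begin{equation}\label{eq:upper}
M(y)\le\frac{\delta+\mu-t}{\delta\binom{\delta+\mu}{\mu}\,W(C)\,(d-t+1)} .
\end{equation}

\emph{Case 1: $\mu\le\min(m,\delta)$.} Here $t\le\mu\le\delta\le d$, so $\frac{d+1}{d-t+1}\le\frac{\delta+1}{\delta-t+1}$. By \eqref{eq:upper}, \eqref{eq:ind} and Lemma \ref{lem:phi},
\[
M(y)\le\frac{\delta+1}{\Phi(\delta)(d+1)}\cdot\frac{(\delta+\mu-t)(\delta-\mu+1)}{\delta(\delta-t+1)} .
\]
In the last fraction the denominator exceeds the numerator by $(\mu-t)(\mu-1)\ge0$. So \eqref{eq:goal} holds.

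\emph{Case 2: $\mu>\delta$ and $m\ge\delta$.} Here $\Phi(\delta)=\binom{2\delta}{\delta}$ and $W(C)\ge1$. We also have
\[
d+1\le(t+1)(d-t+1),\qquad(\delta+\mu-t)(t+1)\le\tfrac14(\delta+\mu+1)^2 .
\]
By \eqref{eq:upper}, it is enough to prove that for all $\mu\ge\delta+1$,
\begin{equation}\label{eq:last}
\tfrac14(\delta+\mu+1)^2\le\delta(\delta+1)\binom{\delta+\mu}{\mu}\Big/\binom{2\delta}{\delta}.
\end{equation}
For $\mu=\delta+1$ this reads $(\delta+1)^2\le\delta(2\delta+1)$, which is true for $\delta\ge2$. Put $R=\delta+\mu+1$ and increase $\mu$ by one. The left side is multiplied by $(R+1)^2/R^2$. The right side is multiplied by $R/(R-\delta)\ge R/(R-2)$. Since $(R+1)^2(R-2)<R^3$, inequality \eqref{eq:last} is preserved.

As $\mu\le m$, these two cases are exhaustive. This proves \eqref{eq:goal} and the theorem.
\end{proof}

Together with Section III, this gives our main result.

\begin{Theorem}\label{thm:main}
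Let $n>\gamma\ge2$ and $0\le\beta<\gamma$. Put $m=\beta+1$ and write $\gamma+1=sm+\rho$ with $0\le\rho<m$. Then
\begin{equation}\label{eq:main}
\binom{2\rho}{\rho}\frac{(\gamma+1)!}{(m!)^{s-1}(m+\rho)!}\ \le\ \tau(\gamma,n,\beta)\ \le\ \frac{(\gamma+1)!}{(m!)^s\,\rho!},
\end{equation}
and the two sides differ by a factor of at most $2^\beta$. Moreover,
\[
\tau(\gamma,n,\beta)=\frac{(\gamma+1)!}{(m!)^s}\quad\text{if }\rho=0,
\qquad
\tau(\gamma,n,\beta)=\binom{2\gamma-2\beta}{\gamma-\beta}\quad\text{if }\beta\ge\frac{\gamma-1}2 .
\]
In these two cases the minimum is attained by an ETS, both in $\U$ and in every generic code.
\end{Theorem}
\begin{proof}
Put $\delta=\gamma-\beta=(s-1)m+\rho$. Since $\gamma=\delta+m-1$, Theorem \ref{thm:core} applies to every $\beta$-limited set of $\U$ with $I=[\gamma]$. It gives the lower bound
\[
\Phi_m(\delta)=\binom{2\rho}{\rho}\prod_{i=2}^{s}\binom{im+\rho}{m},
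\]
which is the left side of \eqref{eq:main}. The right side is the size of the ETS of type $(m,\dots,m,\rho)$, where the last part is omitted if $\rho=0$. This ETS is $\beta$-limited by Theorem \ref{thm:construction}.

The ratio of the two sides is $\prod_{i=\rho+1}^{m}\frac{i+\rho}{i}$. It equals one if $\rho=0$, and is at most $2^{m-1}$ otherwise.

If $\beta\ge\frac{\gamma-1}2$, then $\delta\le m$ and $2\delta\le\gamma+1$. The ETS of type $(\delta,\delta)$ is then $\beta$-limited and has size $\binom{2\delta}{\delta}=\Phi_m(\delta)$.
\end{proof}

Table \ref{tab:values} lists the first values. The upper bounds for $(\gamma,\beta)=(4,1)$ and $(6,2)$ come from the types $(1,1,1,1)$ and $(2,2,2)$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & $\gamma=3$ & $\gamma=4$ & $\gamma=5$ & $\gamma=6$ & $\gamma=7$\\
\hline
$\beta=0$ & 24 & 120 & 720 & 5040 & 40320\\
\hline
$\beta=1$ & 6 & 20--24 & 90 & 420--630 & 2520\\
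\hline
$\beta=2$ & 2 & 6 & 20 & 70--90 & 336--560\\
\hline
$\beta=3$ & -- & 2 & 6 & 20 & 70\\
\hline
\end{tabular}
\caption{The size $\tau(\gamma,n,\beta)$ of the smallest unavoidable $\beta$-limited set, for $n>\gamma$}
\label{tab:values}
\end{table}

\begin{Corollary}\label{cor:abs}
Let $n>\gamma\ge3$.

\noindent$(i)$ If $\gamma$ is odd, then every $(\gamma,n)$ QC-LDPC code has an elementary absorbing set of size at most $\binom{\gamma+1}{(\gamma+1)/2}$. A generic code has no smaller absorbing set, whether elementary or not.

\noindent$(ii)$ If $\gamma$ is even, then the size of the smallest absorbing set of a generic code lies between $\binom{\gamma+2}{\gamma/2+1}$ and $(\gamma+1)\binom{\gamma}{\gamma/2}$.
\end{Corollary}
\begin{proof}
Both lower bounds follow from Theorem \ref{thm:main} with $\beta=\lfloor\frac{\gamma-1}2\rfloor$. Put $m=\beta+1$. For odd $\gamma$, the image of the set of type $(m,m)$ in any code is elementary and $\beta$-limited. Hence it is absorbing. For even $\gamma$, a generic code contains the ETS of type $(m,m,1)$, which is absorbing.
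\end{proof}

In a generic code, the absorbing sets used in this proof are also fixed points of bit flipping. To see this, consider such a set in $\U$. A variable node outside the set which meets one of its check nodes, say in row $i$, has a negative entry in row $i$ of its matrix. All check nodes of the set have nonnegative matrices, so the outside node meets no other one. By Lemma \ref{lem:transfer} $(ii)$, applied to the set together with this node, the same holds in the code. Thus no variable node has a majority of unsatisfied neighbors.

\subsection{Irregular QC-LDPC codes}
Irregular QC-LDPC codes are obtained by masking. Given a binary $\gamma\times n$ matrix, called the \emph{mask}, we delete all edges between row $i$ and column $j$ whenever its entry $(i,j)$ is zero. In this part $\gamma$ is the number of rows of the mask, and the column weights may differ. The parameter $m$ now bounds the overlap of two columns.

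\begin{Theorem}\label{thm:irregular}
Let a code be obtained from a generic code by a mask in which any two columns have at most $m$ common nonzero positions, where $m\ge1$. Let $S$ be a nonempty set of variable nodes, each of which meets at least $\delta$ check nodes of degree at least two in the subgraph induced by $S$. Then $|S|\ge\Phi_m(\delta)$.
\end{Theorem}
\begin{proof}
Since $\Phi_m(\delta)\le(\delta+1)!\le K$, we may assume that $|S|\le K$. Lift $S$ to a set $A$ in $\U$ by Lemma \ref{lem:transfer} $(iii)$, and apply the same mask to $\U$. Define partners, $d_A$ and $W$ in the masked graph. Partners still satisfy \eqref{eq:partner}, so Lemma \ref{lem:comp} remains valid.

We prove $W(A)\ge\Phi(\delta)/(\delta+1)$ for all finite nonempty sets $A$ with $d_A\ge\delta$, by the induction of Theorem \ref{thm:core} with $I=[\gamma]$. The bound on $|I|$ was used there only in Step 2 and, through $\mu\le m$, in the list of cases in Step 5.

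In Step 2, each row counted by $t(y)$ is a common nonzero position of column $j$ and the column of $y$. So $t(y)\le\min(\mu,m)$, and \eqref{eq:inner} gives $d_C(y)\ge\delta-\nu$ for all $y\in C$. The induction hypothesis now gives \eqref{eq:ind}.

In Step 5 there is one further case, namely $\mu>m$ and $m<\delta$. Here $\nu=m$ and $t\le m$. For $\mu\ge m$, the quantity $f(\mu)=(\delta+\mu-t)/\binom{\delta+\mu}{\mu}$ satisfies
\[
\frac{f(\mu+1)}{f(\mu)}=\Big(1+\frac1{\delta+\mu-t}\Big)\frac{\mu+1}{\delta+\mu+1}\le\frac{\mu+2}{\delta+\mu+1}\le1 .
\]
We may therefore replace $\mu$ by $m$ in \eqref{eq:upper}. The computation of Case 1 then applies with $\mu=m$.
\end{proof}

For example, suppose that every column of the mask has weight at least $2\delta-1$. Then every absorbing set has size at least $\binom{2\delta}{\delta}$, as we see by taking $m$ large. The type $(\delta,\delta)$ attains this bound whenever the mask has two equal columns of weight $2\delta-1$. If the mask has no 4-cycle, we may take $m=1$, and the lower bound rises to $(\delta+1)!$.

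\section{Bounds for the size of trapping sets with $\frac ba<1$}
We return to fully connected codes. The condition $\frac ba<1$ allows a few variable nodes to have many unsatisfied neighbors, so Theorem \ref{thm:main} does not apply directly. We apply Theorem \ref{thm:core} to small sets of rows, and combine the results by the following case of Shearer's inequality.

\begin{Theorem}\label{thm:shearer}
\cite{Shearer} Let $A$ be a finite nonempty subset of a product of $\gamma$ sets, and let $1\le k\le\gamma$. For $I\subseteq[\gamma]$, let $a_I$ be the size of the projection of $A$ which deletes the coordinates in $I$. Then the geometric mean of $a_I$ over all $k$-element sets $I$ is at least $|A|^{1-k/\gamma}$.
\end{Theorem}

\begin{Theorem}\label{thm:ratio}
In a generic $(\gamma,n)$ QC-LDPC code, every $(a,b)$ trapping set with $a\le(\gamma+1)!$ satisfies
\begin{equation}\label{eq:ratio}
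a\ \ge\ \Big(\frac1{(k+1)!}+\frac k\gamma\cdot\frac ba\Big)^{-\gamma/k}\qquad\text{for }1\le k\le\gamma .
\end{equation}
The smallest size $a_{\min}$ of a trapping set with $\frac ba<1$ in such a code satisfies
\[
\Big(\big(\tfrac1e-o(1)\big)\frac{\ln\gamma}{\ln\ln\gamma}\Big)^{\gamma}\ \le\ a_{\min}\ \le\ \frac{(\gamma+1)!}{2^{\lfloor\gamma/2\rfloor}},
\]
where $o(1)\to0$ as $\gamma\to\infty$, uniformly in $n>\gamma$. The same bounds hold for the smallest ETS with $\frac ba<1$.
\end{Theorem}
\begin{proof}
The right side of \eqref{eq:ratio} decreases with $\frac ba$. By passing to a component with the smallest ratio, we may assume that the set is connected. Lift it to a set $A$ in $\U$. By \eqref{eq:partner}, the sum of $e_j$ and all rows of $X$ is the same for all $(j,X)\in A$. Hence $X$ determines $j$, and we may regard $A$ as a set of $\gamma$-tuples of rows.

Fix a set $I$ of $k$ rows, and let $b_I$ be the number of degree-one check nodes of $A$ in these rows. Divide $A$ into $a_I$ classes according to the rows of $X$ outside $I$. Partners in a row of $I$ lie in the same class. At most $b_I$ classes meet a degree-one check node in a row of $I$. Each of the other classes has at least $(k+1)!$ nodes, by Theorem \ref{thm:core} with $\delta=k$ and $m=1$. So
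\[
a_I\le\frac{a}{(k+1)!}+b_I .
\]
The average of $b_I$ over all $I$ is at most $kb/\gamma$. By Theorem \ref{thm:shearer} and the inequality of arithmetic and geometric means,
\[
a^{1-k/\gamma}\le\frac a{(k+1)!}+\frac{kb}{\gamma},
\]
which is \eqref{eq:ratio}.

For the upper bound on $a_{\min}$, use Theorem \ref{thm:construction} with $L=\gamma+1$. Take $\lfloor\gamma/2\rfloor$ parts equal to two and the remaining parts equal to one. This ETS has the stated size, and $\frac ba=\frac{2\lfloor\gamma/2\rfloor}{\gamma+1}<1$.

In particular, \eqref{eq:ratio} applies to a smallest trapping set with $\frac ba<1$. Choose $k$ with $k!<\gamma\le(k+1)!$, so that $k=(1+o(1))\ln\gamma/\ln\ln\gamma$. Then
\[
a_{\min}^{1/\gamma}\ge\Big(\frac{\gamma}{k+1}\Big)^{1/k}\ge\Big(\frac{k!}{k+1}\Big)^{1/k}\ge(1-o(1))\frac ke ,
\]
as required.
\end{proof}

For $\gamma=4$ the set used for the upper bound is a $(30,24)$ ETS. For every $\gamma$ this set is $1$-limited. By Theorem \ref{thm:main}, its size is within a factor two of the smallest possible size of a $1$-limited set in a generic code. So the gap in Theorem \ref{thm:ratio} concerns only sets in which some variable node meets several degree-one check nodes.

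\section{Conclusion}
Permutations of a multiset give trapping sets which no exponent matrix of a fully connected QC-LDPC code can avoid. We proved that they are the smallest unavoidable $\beta$-limited sets when $\beta+1$ divides $\gamma+1$ or $\beta\ge\frac{\gamma-1}2$, and that they are optimal within a factor $2^\beta$ otherwise. For odd $\gamma$, it follows that the best possible size of the smallest absorbing set is $\binom{\gamma+1}{(\gamma+1)/2}$. For masked generic codes, the same method gives a lower bound in terms of the overlap of the columns.

Three questions remain. The first is the exact value of $\tau(\gamma,n,\beta)$ in the other cases. The second is the smallest lifting degree at which the optimum is reached. The third is whether every trapping set with $\frac ba<1$ in a generic code has size at least $\gamma^{c\gamma}$ for an absolute constant $c>0$.

\begin{thebibliography}{99}
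\bibitem{AS} F. Amirzade and M.-R. Sadeghi, ``Analytical lower bounds for the size of elementary trapping sets of variable-regular LDPC codes with any girth and irregular ones with girth 8,'' arXiv:1706.01703, 2017.

\bibitem{Dolecek} L. Dolecek, Z. Zhang, V. Anantharam, M. J. Wainwright and B. Nikoli\'c, ``Analysis of absorbing sets and fully absorbing sets of array-based LDPC codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

\bibitem{HB} Y. Hashemi and A. H. Banihashemi, ``Lower bounds on the size of smallest elementary and non-elementary trapping sets in variable-regular LDPC codes,'' \emph{IEEE Commun. Lett.}, vol. 21, 2017.

\bibitem{DB} A. Dehghan and A. H. Banihashemi, ``From cages to trapping sets and codewords: a technique to derive tight upper bounds on the minimum size of trapping sets and minimum distance of LDPC codes,'' arXiv:1711.10539, 2017.

\bibitem{Xiong} H. Xiong, Z. Ye, H. Zhang, J. Wang, K. Liu, D. Yin, G. Wang, G. Yan and Z. Ma, ``Theoretical bounds for the size of elementary trapping sets by graphic methods,'' arXiv:2307.02737, 2023.

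\bibitem{Zhao} Z. Zhao, H. Xiong, Z. Ye, L. Li and G. Yan, ``Tur\'an-theoretic bounds on several elementary trapping sets in LDPC codes,'' arXiv:2604.12332, 2026.

\bibitem{Fossorier} M. P. C. Fossorier, ``Quasi-cyclic low-density parity-check codes from circulant permutation matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.

\bibitem{MD} D. J. C. MacKay and M. C. Davey, ``Evaluation of Gallager codes for short block length and high rate applications,'' in \emph{Codes, Systems, and Graphical Models}, Springer, 2001.

\bibitem{Kim} S. Kim, J.-S. No, H. Chung and D.-J. Shin, ``Quasi-cyclic low-density parity-check codes with girth larger than 12,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.

\bibitem{SV} R. Smarandache and P. O. Vontobel, ``Quasi-cyclic LDPC codes: influence of proto- and Tanner-graph structure on minimum Hamming distance upper bounds,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.

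\bibitem{ASQC} F. Amirzade and M.-R. Sadeghi, ``Efficient search of QC-LDPC codes with girths 6 and 8 and free of elementary trapping sets with small size,'' arXiv preprint, 2018.

\bibitem{KB} B. Karimi and A. H. Banihashemi, ``Construction of QC LDPC codes with low error floor by efficient systematic search and elimination of trapping sets,'' \emph{IEEE Trans. Commun.}, vol. 68, 2020.

\bibitem{DKW} J. Draisma, T. Kahle and F. Wiersig, ``No short polynomials vanish on bounded rank matrices,'' \emph{Bull. London Math. Soc.}, vol. 55, 2023.

\bibitem{GMM} P. Gregor, A. Merino and T. M\"utze, ``Star transposition Gray codes for multiset permutations,'' \emph{J. Graph Theory}, vol. 103, 2023.

\bibitem{AlonSpencer} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016.

\bibitem{Shearer} F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer, ``Some intersection theorems for ordered sets and graphs,'' \emph{J. Combin. Theory Ser. A}, vol. 43, 1986.
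\end{thebibliography}

\end{document}
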